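# A Short Convergence Proof for Differentially Private Aggregated Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*DP-AggZO* (Bao et al., USENIX Security 2025) privately fine-tunes a language model by jointly clipping $K$ random directional derivatives of each record's loss. Its main theoretical result bounds the expected change of the loss in one iteration. In this paper, we replace the published argument with one orthogonal decomposition of the random directions, which needs only the mean and variance of a chi-squared variable.

The calculation also shows that the published bound is false as stated, so it cannot be proved in full. We prove it for exactly those hyperparameters for which it holds on all inputs, and give a counterexample for all the others. Under the original hypotheses, we also prove a corrected bound for every learning rate and every $K\ge1$.

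## 1 Introduction

Fine-tuning a large language model on sensitive records raises two concerns, privacy and memory. *DPSGD* [1] addresses the first by clipping each record's gradient and adding noise. *MeZO* [6] addresses the second by estimating gradients from loss values along a random direction. The two ideas were combined in [8, 10].

Bao et al. [2] improved this combination with *DP-AggZO*, which measures each record along $K$ directions and clips the measurements as one vector. Their main result [2, Lemma 4] is a convergence rate that accounts for clipping. Its proof uses a symmetry proposition, Bernstein's inequality, a split into good and bad events, a $d$-dimensional Gaussian fourth-moment calculation, Weyl's inequality, and a covariance bound for the clipping error. Is there a direct route to this rate? We show that there is, wherever the rate is true.

### 1.1 Our Contribution

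Our analysis rests on one observation: in expectation, a record contributes to *DP-AggZO* what it would contribute to *DPSGD*, times a scalar between $1-1/\sqrt{2K}$ and $1$ (Lemma 1). Taylor's theorem then gives a convergence rate with explicit constants (Lemma 2). None of the tools listed above is needed, and no result of [2] is used.

From this rate we recover the published inequality under a condition on the hyperparameters, and show that the condition is necessary (Theorem 1). The failure is not a matter of constants. The published bound can promise a fixed decrease of the loss when the expected update tends to zero (Section 4.1). The privacy guarantee and the experiments of [2] are unaffected. Complete proofs are in Appendix A.

## 2 Preliminaries

**Notations.** We write $\mathbb E_x$ for the average over a dataset $\mathcal D$ of $n$ records, and $\mathcal L(\theta)=\mathbb E_x\mathcal L(\theta;x)$ for the average loss. We fix the iterate $\theta_t$ and condition on it throughout. Let

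$$
g_x=\nabla\mathcal L(\theta_t;x),\quad \sigma_x=\|g_x\|,\quad g=\mathbb E_x g_x,\quad G=\|g\|,\quad \mu=\mathbb E_x\sigma_x,\quad M=\mathbb E_x\sigma_x^2 .
$$

Thus $G\le\mu\le\sqrt M$. We put $s_+=\max(s,0)$ and $\operatorname{clip}_c(y)=cy/\max(c,\|y\|)$.

### 2.1 DP-AggZO

The algorithm has a learning rate $\eta>0$, a noise multiplier $\sigma_m$, a batch size $b$, and a clipping threshold $c=\beta/\sqrt K$. Here $\beta>0$ is the parameter $\beta_{\rm clip}$ of [2].

One iteration draws a batch $\mathcal B$, directions $z_1,\dots,z_K\sim\mathcal N(0,I_d)$, and noises $v_1,\dots,v_K\sim\mathcal N(0,\sigma_m^2c^2)$, all independently. The clipped vector of record $x$ and its contribution to the update are

$$
a_x=\operatorname{clip}_c\Big(\tfrac1K\big(\langle z_1,g_x\rangle,\dots,\langle z_K,g_x\rangle\big)\Big),\qquad Y_x=\sum_{k=1}^K a_{x,k}z_k .
$$

The update [2, equations 20–23] is

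$$
\theta_{t+1}=\theta_t-\frac\eta b\Big(\sum_{x\in\mathcal B}Y_x+\sum_{k=1}^K v_kz_k\Big).\tag{1}
$$

This description uses the two conventions of the analysis in [2, Appendix A.3]. First, the perturbation scale $\phi$ tends to zero, so each central difference of the loss becomes $\langle z_k,g_x\rangle$. For quadratic losses, which include our counterexamples, this is exact for every $\phi$. Second, $b$ is the actual batch size. Given that size, the Poisson batch $\mathcal B$ is a uniformly random set of $b$ records.

### 2.2 Effective Rank

**Assumption 1.** *The loss $\mathcal L$ is twice differentiable, and a nonzero matrix $0\preceq H\preceq lI_d$ with $\operatorname{tr}(H)/\|H\|_{op}\le r$ satisfies $\nabla^2\mathcal L(\theta)\preceq H$ for all $\theta$.*

In particular, $r\ge1$ and $\operatorname{tr}(H)\le lr$. This is the hypothesis of [2, Lemma 4]. We have made explicit that $H\succeq0$, which the notion of effective rank presupposes.

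## 3 Problem Definition

**Problem.** We want to bound the expected change of the loss,

$$
D_K=\mathbb E[\mathcal L(\theta_{t+1})]-\mathcal L(\theta_t).
$$

An *instance* consists of a dataset, a loss satisfying Assumption 1, and an iterate $\theta_t$. The assertion of [2, Lemma 4] is that every instance satisfies

$$
D_K\le-\eta\Big(1-\frac\mu\beta-o(1)\Big)G^2+\sqrt3\,\eta\Big(1-\frac\mu\beta-o(1)\Big)\frac M{\sqrt K}+\frac{\eta^2lr\beta^2}{2}\Big(\frac1K+\sigma_m^2\Big).\tag{2}
$$

We have restored the term $-\mathcal L(\theta_t)$, which appears in the published proof but is missing from the statement.

**Meaning of the asymptotics.** We say that (2) *holds* for an instance if it is true for all sufficiently large $K$, with the two $o(1)$ terms replaced by some sequences tending to zero. As in [2], these sequences may depend on the instance.

## 4 Motivation and Idea

### 4.1 Revisiting the Convergence of DP-AggZO

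**A three-record example.** Take $d=l=r=1$, $\mathcal L(\theta;x)=\frac12(\theta-x)^2$, $\mathcal D=\{1,1,-3\}$, $\theta_t=0$, and $\beta=2$. The gradients are $-1,-1,3$, so $G=1/3$ and $\mu=5/3<\beta$. As $K\to\infty$, the right side of (2) tends to

$$
-\eta/54+2\eta^2\sigma_m^2,
$$

which is negative when $\eta\sigma_m^2<1/108$.

However, the gradients clipped at $\beta$ are $-1,-1,2$, and they sum to zero. By Lemma 1 below, the expected update tends to zero. Convexity of the loss then gives $\liminf_K D_K\ge0$, so (2) fails. Examples of this kind are well known for first-order clipping [3, 5].

**Where the published argument fails.** The proof in [2] bounds the covariance between the clipping error and the gradient estimate by $O(1/\sqrt K)$, treating the estimate as an average of $K$ independent terms. These terms are independent only given the record $x$. The part of the covariance that comes from sampling $x$ does not decay with $K$.

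The proof also drops the terms with $k\ne k'$ from the quadratic form in the update. Their expectations need not vanish, because the coefficients $a_{x,k}$ depend on the directions.

### 4.2 Idea: Splitting the Directions along the Gradient

Fix a record $x$, and split each $z_k$ into a part parallel to $g_x$ and a part orthogonal to it. The clipped vector $a_x$ depends only on the parallel parts. The orthogonal parts are therefore still centered Gaussians after we condition on $a_x$. This lets us compute the moments of $Y_x$ directly, so we never need to control the random clipping error.

## 5 Our Solution

### 5.1 The Contribution of One Record

**Lemma 1 (Moments of a clipped estimate).** *Under Assumption 1, for every record $x$ and every $K\ge1$, there is a scalar $\lambda_x\in[1-1/\sqrt{2K},\,1]$ such that*

$$
\mathbb E[Y_x]=\lambda_x\operatorname{clip}_\beta(g_x),\qquad \mathbb E[Y_x^THY_x]\le l\beta^2\Big(1+\frac rK\Big).
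$$

### 5.2 Analysis

Let $h_x=\mathbb E[Y_x]$ and $h=\mathbb E_xh_x$. Let $\tau=\mathbb E_x(\sigma_x-\beta)_+$ be the average amount by which the gradient norms exceed $\beta$.

**Lemma 2 (Corrected convergence rate for DP-AggZO).** *For every instance, every $\eta>0$, and every $K\ge1$,*

$$
D_K\le-\eta G^2+\eta\cdot\mathrm{bias}+\frac{\eta^2l\beta^2}{2}\Big(1+\frac rK+\frac{r\sigma_m^2}{b^2}\Big),\tag{3}
$$

*where $\mathrm{bias}=\langle g,g-h\rangle$ satisfies both*

$$
\mathrm{bias}\le G\tau+\frac M{\sqrt{2K}}\tag{4}
$$

*and*

$$
\mathrm{bias}\le\frac\mu\beta G^2+\frac5{27}\beta^2.\tag{5}
$$

**Effect of $K$.** Inequalities (3) and (4) support the qualitative message of [2]. With $\beta$ fixed, increasing $K$ shrinks the clipping term $M/\sqrt{2K}$ and the curvature term $r/K$, and leaves the privacy noise unchanged. The term $G\tau$ remains. It is the usual bound on the bias of *DPSGD* with threshold $\beta$. Whenever $\tau<G$, the expected loss decreases for large $K$ and small $\eta$.

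**Recovering the published rate.** The noise term of (2) is $b^2$ times that of (3). This slack can pay for the terms that (2) omits. We measure it by

$$
\gamma=r\sigma_m^2\Big(1-\frac1{b^2}\Big)-1 .
$$

**Theorem 1 (Exact range of the published rate).** *Fix $\eta,l,\beta>0$, $r\ge1$, $\sigma_m\ge0$, and an integer $b\ge1$.*

*(i) If $\eta l\gamma\ge10/27$, then (2) holds for every instance. Moreover, for every $K\ge1$,*

$$
D_K\le-\eta\Big(1-\frac\mu\beta\Big)G^2+\frac{\eta^2lr\beta^2}{2}\Big(\frac1K+\sigma_m^2\Big).\tag{6}
$$

*(ii) If $\gamma\ge0$, then (2) holds for every instance with $\tau\le G\mu/\beta$, whatever the learning rate.*

*(iii) If $\eta l\gamma<10/27$, then (2) fails for an instance with a convex quadratic loss.*

When $\mu\le\beta$, inequality (6) is stronger than (2), since it has no $o(1)$ terms and no $M/\sqrt K$ term. The condition on $\tau$ in (ii) is met if every $\sigma_x\le\beta$. It is also met, for any threshold, if $M\le4G\mu$, because $(s-\beta)_+\le s^2/(4\beta)$.

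**Which bound to use.** We always have $(1-\mu/\beta)G^2\le(1-G/\beta)G^2\le4\beta^2/27$. In case (i), the last term of (6) exceeds $5\eta\beta^2/27$. Hence, whenever (2) is valid for all instances, its right side is positive for large $K$. To certify a decrease of the loss, one should use (3) with (4), or part (ii).

## 6 Related Work

**DP zeroth-order methods.** The algorithm and the target inequality are due to Bao et al. [2], and we know of no other proof of that inequality. Our Taylor step under an effective-rank assumption follows [2, 6, 10].

Two neighboring analyses concern different algorithms. Ying et al. [9] use joint clipping inside an adaptive method. They allow $\phi>0$, assume bounded losses, and obtain bounds that depend on the dimension. Mulrooney et al. [7] clip Gaussian projections of gradients. They assume Lipschitz losses and condition on the event that no clipping occurs.

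**Clipping in DP.** The closest precedent for Lemma 1 is due to Gollapudi, Bertino, and Oh [4, Proposition 2.1]. For $K=1$, they show that $\mathbb E[Y_x]=(2\Phi(c/\sigma_x)-1)g_x$, where $\Phi$ is the standard normal distribution function. Lemma 1 extends this description of clipping as a reweighting to all $K$, and adds the second moment. Splitting a Gaussian vector along a fixed direction is a standard device.

The persistent bias of per-record clipping was studied by Chen, Wu, and Hong [3] and by Koloskova, Hendrikx, and Stich [5]. Our counterexamples adapt their idea of using two gradient values, only one of which is clipped. We add the application to (2) and the sharp threshold.

## 7 Conclusion

The one-step behavior of *DP-AggZO* follows from two moments of a single record's contribution. They give a corrected rate under the original hypotheses, and show that the published rate holds for all instances exactly when $\eta l\gamma\ge10/27$. Like the analysis in [2], our upper bounds concern the limit $\phi\to0$.

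## A Appendix

### A.1 Analyses

*Proof of Lemma 1.* If $g_x=0$, then $Y_x=0$ and we take $\lambda_x=1$. Otherwise, let $u=g_x/\sigma_x$ and write $z_k=\xi_ku+w_k$ with $w_k\perp u$. Then $\xi\sim\mathcal N(0,I_K)$ and the vectors $w_k\sim\mathcal N(0,I_d-uu^T)$ are mutually independent. The variable $S=\|\xi\|^2/K$ has mean $1$ and variance $2/K$.

The vector $a_x=\operatorname{clip}_c(\sigma_x\xi/K)$ depends only on $\xi$ and is a nonnegative multiple of it. Hence

$$
Y_x=Ru+\sum_k a_{x,k}w_k,\qquad R=\|a_x\|\,\|\xi\|=\min(\sigma_xS,\ \beta\sqrt S).
$$

Given $\xi$, the sum has mean zero and covariance $\|a_x\|^2(I_d-uu^T)\preceq c^2I_d$. Since $R^2\le\beta^2S$, we get

$$
\mathbb E[Y_x]=\mathbb E[R]\,u,\qquad \mathbb E[Y_x^THY_x]\le l\,\mathbb E[R^2]+c^2\operatorname{tr}(H)\le l\beta^2+\frac{lr\beta^2}K .
$$

It remains to bound $\lambda_x=\mathbb E[R]/\min(\sigma_x,\beta)$. From $\mathbb ES=1$ and $\mathbb E\sqrt S\le1$ we get $\lambda_x\le1$. Both $S$ and $\sqrt S$ are at least $\min(S,1)$, so

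$$
\lambda_x\ge\mathbb E\min(S,1)=1-\tfrac12\mathbb E|S-1|\ge1-\tfrac12\sqrt{\operatorname{var}S}=1-\frac1{\sqrt{2K}}.\qquad\square
$$

*Proof of Lemma 2.* Let $\bar Y=\frac1b\sum_{x\in\mathcal B}Y_x$ and $N=\sum_kv_kz_k$. We have $\mathbb E\bar Y=h$. Given the batch and the directions, $N$ has mean zero. Also,

$$
\mathbb E[N^THN]=K\sigma_m^2c^2\operatorname{tr}(H)=\sigma_m^2\beta^2\operatorname{tr}(H).
$$

Taylor's theorem applied to (1) therefore gives

$$
D_K\le-\eta\langle g,h\rangle+\frac{\eta^2}2\Big(\mathbb E[\bar Y^TH\bar Y]+\frac{\sigma_m^2\beta^2}{b^2}\operatorname{tr}(H)\Big),\tag{7}
$$

with equality if $\nabla^2\mathcal L\equiv H$. The map $y\mapsto y^THy$ is convex, so Lemma 1 gives $\mathbb E[\bar Y^TH\bar Y]\le l\beta^2(1+r/K)$. This proves (3).

For (4), Lemma 1 gives

$$
\|g_x-h_x\|=\sigma_x-\lambda_x\min(\sigma_x,\beta)\le(\sigma_x-\beta)_++\frac{\sigma_x}{\sqrt{2K}} .
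$$

Thus $\mathrm{bias}\le G\tau+G\mu/\sqrt{2K}$, and $G\mu\le M$.

For (5), we may assume $G>0$ and, by homogeneity, $\beta=1$. Put $e=g/G$ and $p=(-\langle e,h\rangle)_+$. Then $0\le p\le\|h\|\le1$ and $\mathrm{bias}\le G^2+pG$.

We claim that $\mu\ge G+2p$. This is clear if $p=0$. If $p>0$, note that $h_x$ lies on the segment from $0$ to $g_x$, and average the inequality

$$
\sigma_x=\|g_x-h_x\|+\|h_x\|\ge\langle e,g_x-2h_x\rangle .
$$

It follows that $\mathrm{bias}-\mu G^2\le G^2-G^3+p(G-2G^2)$. The right side is affine in $p$. Its values at $p=0$ and $p=1$ are

$$
\tfrac4{27}-\big(G-\tfrac23\big)^2\big(G+\tfrac13\big)\qquad\text{and}\qquad\tfrac5{27}-\big(G-\tfrac13\big)^2\big(G+\tfrac53\big),
$$

and both are at most $5/27$. $\square$

*Proof of Theorem 1(i) and (ii).* By the definition of $\gamma$, inequality (3) reads

$$
D_K\le-\eta G^2+\eta\Big(\mathrm{bias}-\frac{\eta l\gamma}2\beta^2\Big)+\frac{\eta^2lr\beta^2}2\Big(\frac1K+\sigma_m^2\Big).\tag{8}
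$$

In case (i), substituting (5) gives (6). In case (ii), substituting (4) gives (6) with the extra term $\eta M/\sqrt{2K}$. Each of these bounds differs by $O(1/\sqrt K)$ from the right side of (2) with its $o(1)$ terms set to zero. If $G>0$, the term $\eta\,o(1)G^2$ absorbs this difference, and (2) follows.

If $G=0$, then $\mathrm{bias}=0$. In case (i), (8) then has a margin of at least $5\eta\beta^2/27$, which covers the $M/\sqrt K$ term of (2) for large $K$. In case (ii), we have $\tau=0$ and hence $\mu\le\beta$. That term is then nonnegative with its $o(1)$ set to zero, and (8) again implies (2). $\square$

### A.2 Necessity of the Condition

*Proof of Theorem 1(iii).* Let $d=\lceil r\rceil$ and $H=l\cdot\operatorname{diag}(1,\dots,1,r-d+1)$, and let $e$ be the first coordinate vector. Then $\|H\|_{op}=l$, $He=le$, and $\operatorname{tr}(H)=lr$. For real-valued records $x$, take

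$$
\mathcal L(\theta;x)=\tfrac12\theta^TH\theta+x\langle e,\theta\rangle,\qquad\theta_t=0 .
$$

Assumption 1 holds, $g_x=xe$, and (7) is an equality.

For $n\ge\max(b,2)$, let $\mathcal D$ consist of $n-1$ records equal to $-\beta$ and one equal to $(4n/3-1)\beta$. Then $g=\beta e/3$ and $\mu=(7/3-2/n)\beta$. By Lemma 1, $h\to-(1-2/n)\beta e$ as $K\to\infty$. Jensen's inequality gives $\mathbb E[\bar Y^TH\bar Y]\ge h^THh$, so

$$
\liminf_{K\to\infty}D_K\ge\frac{\eta\beta^2}3\Big(1-\frac2n\Big)+\frac{\eta^2l\beta^2}2\Big(\Big(1-\frac2n\Big)^2+\frac{r\sigma_m^2}{b^2}\Big).\tag{9}
$$

For any choice of the $o(1)$ terms, the right side of (2) tends to

$$
\frac{\eta\beta^2}9\Big(\frac43-\frac2n\Big)+\frac{\eta^2lr\beta^2\sigma_m^2}2 .\tag{10}
$$

As $n\to\infty$, the right side of (9) minus (10) tends to

$$
\eta\beta^2\Big(\frac5{27}-\frac{\eta l\gamma}2\Big)>0 .
$$

Fix an $n$ for which this difference is positive. For that instance, (2) is violated for all sufficiently large $K$. $\square$
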